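# Large-Scale Multiple Testing of Correlations Under an Arbitrary Correlation Matrix

Claude

*Autonomous unpublished manuscript*

When all pairs of variables are tested for zero correlation, the dependence among the test statistics is produced by the same correlations that the tests detect. We ask whether this makes a dependence condition unnecessary. We study the one-sample procedure of Cai and Liu with normal approximation, a truncated Benjamini–Hochberg rule. We keep their elliptical fourth-moment and exponential tail conditions, and let the dimension tend to infinity at most polynomially in the sample size $n$. Over all correlation matrices, the worst asymptotic false discovery rate (FDR) exceeds the nominal level $\alpha$ for every $\alpha$. For $\alpha\le1/2$, its relative excess is of exact order $1/\sqrt{\log(1/\alpha)}$. The inflation factor thus tends to one as $\alpha\to0$, whereas for general correlated Gaussian tests it diverges. For $\alpha\le0.05$, the FDR is asymptotically at most $\alpha$ whenever a vanishing fraction of the correlations are of order $n^{-1/2}$, however many of the others are large.

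KEY WORDS: Benjamini–Hochberg procedure; Correlation; False discovery rate; Strong dependence.

## 1. INTRODUCTION

Coexpression and connectivity networks are commonly built by testing every entry of a correlation matrix. Such networks may contain large, strongly correlated modules, and the test statistics are then far from independent. In this article, we determine how much this dependence can inflate the false discovery rate (FDR).

Let $\boldsymbol X_1,\ldots,\boldsymbol X_n$ be a random sample from a $p$-dimensional distribution with correlation matrix $\boldsymbol R=(\rho_{ij})$. Consider the $q=p(p-1)/2$ hypotheses
$$H_{0ij}:\rho_{ij}=0,\qquad 1\le i<j\le p. \tag{1}$$
Cai and Liu (2016) proposed a truncated version of the procedure of Benjamini and Hochberg (1995; BH). They proved asymptotic FDR control under moment conditions and a dependence condition, (C1\*). That condition allows $O(p^2/(\log p)^{1+\xi})$ correlations to exceed $(\log p)^{-2-\gamma}$ in absolute value, for some $\xi,\gamma>0$. In their Section 6.2 they observed that, under (C1\*), correlation even helps, because it yields discoveries and so lowers the threshold. We ask whether this effect protects the procedure for *every* correlation matrix.

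General theory does not settle the question. Achard, Borgnat, and Gannaz (2020) reported that correlation statistics do not in general have the positive dependence used to justify BH. Under arbitrary dependence, the bound of Benjamini and Yekutieli (2001) loses a factor of order $\log q$. Dobriban (2026) showed that BH can fail for two-sided Gaussian tests, and Lei (2026) showed that the worst FDR is then at least of order $\alpha\sqrt{\log(1/\alpha)}$. The best dimension-free upper bound that we know for Gaussian statistics is of order $\alpha\log(1/\alpha)$. It is due to Wei (2026), building on Su (2018). Fithian and Lei (2022) and Nguyen and Fithian (2025) obtained exact control by modifying the procedure using knowledge of the dependence.

Under the moment conditions of Cai and Liu, with $p\to\infty$ at a polynomial rate or slower, problem (1) behaves very differently from the general Gaussian problem. For $\alpha\le1/2$, its worst asymptotic FDR is
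$$\alpha\Big\{1+\Theta\Big(1\big/\sqrt{\log(1/\alpha)}\Big)\Big\}.$$
So the dependence condition cannot simply be deleted, but the relative cost of deleting it vanishes as $\alpha\to0$. For $\alpha\le0.05$ there is no cost unless a positive fraction of the correlations are of order $n^{-1/2}$.

Section 2 describes the procedure and the counting inequality behind the results. Section 3 states the theorems. Section 4 discusses related arguments and limitations. The proofs are in the Appendix.

## 2. THE TESTING PROCEDURE

Let $\hat\sigma_{ij}=n^{-1}\sum_k(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$. The statistics are
$$T_{ij}=\frac{\sqrt n\,\hat\sigma_{ij}}{\sqrt{\hat\theta_{ij}}},\qquad \hat\theta_{ij}=\frac1n\sum_{k=1}^n\big[(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij}\big]^2,$$
with $|T_{ij}|=\infty$ if $\hat\theta_{ij}=0$. Put $G(t)=2-2\Phi(t)$ and $b_p=(4\log p-2\log\log p)^{1/2}$. The procedure LCT-N rejects $H_{0ij}$ when $|T_{ij}|\ge\hat t$, where
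$$\hat t=\inf\Big\{0\le t\le b_p:\ \frac{qG(t)}{\max(\#\{i<j:|T_{ij}|\ge t\},1)}\le\alpha\Big\}.$$
If this set is empty, $\hat t=2\sqrt{\log p}$. The false discovery proportion (FDP) is the fraction of rejections that are true nulls, and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.

Write $e=\{i,j\}$ for a pair. Let $F(t)$ be $q^{-1}$ times the number of pairs with $G(|T_e|)\le t$, and define $V(t)$ likewise, counting only true nulls. The BH threshold is $\tau=\max\{t:t\le\alpha F(t)\}$, and $\tau=\alpha F(\tau)$. Put $t_p=G(b_p)$, so that $qt_p\asymp\sqrt{\log p}$. For large $p$, LCT-N coincides with BH when $\tau\ge t_p$, and then
$$\mathrm{FDP}=\alpha V(\tau)/\tau. \tag{2}$$
Otherwise it uses the threshold $2\sqrt{\log p}$.

Write $i\sim k$ if $|\rho_{ik}|>n^{-1/4}$, which includes $i=k$. Call a pair $\{i,j\}$ *strong* if $i\sim j$, and *weak* otherwise. Let $u_n$ be the fraction of pairs that are strong. Call $\{i,j\}$ and $\{k,l\}$ *linked* if $i\sim k$ and $j\sim l$, or if $i\sim l$ and $j\sim k$. Lemma 1 shows that strong pairs are rejected with probability tending to one, and that unlinked weak pairs have nearly independent statistics.

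If $d_i=\#\{k:k\sim i\}$, then $\{i,j\}$ is linked to at most $d_id_j$ pairs. Hence
$$\frac{\#\{(e,f)\text{ linked}\}}{q^2}\le\frac{(\sum_id_i)^2}{2q^2}=2\Big(u_n+\frac1{p-1}\Big)^2=:W_n. \tag{3}$$
The density of the dependence is thus asymptotically at most twice the *square* of the fraction of certain discoveries.

## 3. THEORETICAL PROPERTIES

We keep two conditions of Cai and Liu (2016), with their labels. Let $\mu_i$ and $\sigma_{ij}$ denote the means and covariances.

**(C2)** For some $\kappa\ge1/3$ and all $i,j,k,l$,
$$\mathrm E(X_i-\mu_i)(X_j-\mu_j)(X_k-\mu_k)(X_l-\mu_l)=\kappa(\sigma_{ij}\sigma_{kl}+\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}).$$

**(C3)** For constants $\eta_0,K_0>0$ and all $i$, $\ \mathrm E\exp(\eta_0|X_i-\mu_i|/\sigma_{ii}^{1/2})\le K_0$.

Call a sequence of distributions, indexed by $n$, *regular* if (C2) and (C3) hold, $p\to\infty$, and $\log p=O(\log n)$. This places no restriction on $\boldsymbol R$. For LCT-N at a fixed level $\alpha$, define
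$$\Lambda(\alpha)=\sup_{\text{regular sequences}}\ \limsup_{n\to\infty}\mathrm{FDR}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $0<\alpha\le1/2$,*
$$\frac{c}{\sqrt{\log(1/\alpha)}}\le\frac{\Lambda(\alpha)}{\alpha}-1\le\frac{C}{\sqrt{\log(1/\alpha)}}. \tag{4}$$
*Moreover, for every $\alpha\in(0,1)$ and $\delta>0$, there is a regular sequence of nonsingular normal distributions with $\limsup p^{-2}\mathrm{tr}(\boldsymbol R^2)\le\delta$ and $\lim\mathrm{FDR}>\alpha$.*

The examples combine strongly correlated blocks with correlations of order $n^{-1/2}$ between blocks. At levels up to $0.05$, such borderline correlations are the only obstruction.

**Theorem 2.** *Let $0<\alpha\le0.05$. Suppose that the sequence is regular and that, for every fixed $A>1$,*
$$\#\{i<j:\ A^{-1}\le\sqrt n\,|\rho_{ij}|\le A\}=o(p^2). \tag{5}$$
*Then $\limsup\mathrm{FDR}\le\alpha$.*

Condition (5) holds, for instance, when the smallest nonzero $|\rho_{ij}|$ is of larger order than $n^{-1/2}$. The number, signs and arrangement of the nonzero entries are then arbitrary.

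Theorem 2 is not a concentration result. With two equal blocks of almost identical variables, the FDP is near $1/2$ with probability near $\alpha$. Control of the FDP needs a further condition, and the following one suffices. Let $\pi_0$ be the fraction of true nulls.

**Theorem 3.** *Let $0<\alpha<1$. If the sequence is regular and $p^{-2}\mathrm{tr}(\boldsymbol R^2)\to0$, then $\mathrm E(\mathrm{FDP}-\alpha\pi_0)_+\to0$.*

This condition is weaker than (C1\*). By the last part of Theorem 1, it cannot be relaxed to $p^{-2}\mathrm{tr}(\boldsymbol R^2)\le\delta$ for any $\delta>0$.

*Remark 1.* If at least $\log p$ pairs are strong, then $\tau\ge\alpha u_n\ge t_p$ with probability tending to one. For such sequences, which include all our examples, the results also apply to the ordinary BH procedure.

## 4. DISCUSSION

### 4.1 Relations to Earlier Arguments

The second-moment calculation in Lemma 2 follows the approach of Liu (2013) and Cai and Liu (2016). The rest of Theorem 3 is a law of large numbers of the kind studied by Azriel and Schwartzman (2015).

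Theorems 1 and 2 mainly concern the remaining case, in which the threshold stays random in the limit. Their proofs borrow several devices:

- We condition on regression residuals, as do Fithian and Lei (2022).
- We delete dependency neighborhoods, as do Nguyen and Fithian (2025).
- The compensator in Lemma 3 comes from the reverse martingale of Storey, Taylor, and Siegmund (2004).
- Wei (2026, Theorem 3.4), working under the global null, separates neighbors of conflicting sign and averages over nearby levels. We use analogues of both steps.

The main new step is Lemma 3. It shows that certain discoveries stabilize the BH threshold when (3) holds, whatever the signal strengths.

Signals that move against the nulls drive the examples of Dobriban (2026) and Lei (2026), and Lei also tunes a family of signals to the BH line. Our example uses both ideas. In problem (1), however, dependence creates certain discoveries, which lower the FDR. We overcome this by making the threshold so unstable that a very small set of signals can move it.

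### 4.2 Limitations

We have not determined the sharp constants in (4). At conventional levels the excess that we construct is extremely small, and the upper bound in (4) is not numerically useful. The practical guarantee is Theorem 2, whose bound $0.05$ is not claimed to be optimal.

We do not treat the bootstrap version or fixed $p$. Nor do the arguments extend to the two-sample problem, where a correlation shared by both populations creates dependence without creating discoveries.

## APPENDIX: PROOFS

For upper bounds we pass freely to subsequences. Let $\phi$ be the standard normal density, $\bar\Phi=1-\Phi$, and $h=\phi/\bar\Phi$. We use the standard facts that $h$ is increasing, $h(x)-x$ is decreasing, and $x\le h(x)\le x+1/x$ for $x>0$.

### A.1 Gaussian Approximation

We need the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's coupling theorem. Consider a sum of independent centered vectors in $\mathbb R^d$, each bounded in norm by $b$, and let $\lambda>0$. The sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $C_d\exp\{-\lambda/(C_db)\}$.

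**Lemma 1.** *For a regular sequence and fixed $d$ and $A$, the following hold uniformly.*

*(i) With probability $1-O(n^{-A})$, all strong pairs have $|T_e|\ge n^{1/5}$.*

*(ii) For any $d$ weak pairs, the $T_e$ can be coupled with jointly Gaussian $Z_e$ so that $\max|T_e-Z_e|\le n^{-1/10}$ with probability $1-O(n^{-A})$. Here $Z_e$ has mean $\sqrt{n/\kappa}\,\rho_e$ and variance one, and*
$$\mathrm{cov}(Z_{ij},Z_{kl})=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}+O(n^{-1/4}).$$
*The covariance is exactly zero for unlinked pairs.*

*Proof.* Standardize the variables. By (C3), all $|X_{ki}|\le\log^2n$ outside an event whose probability is smaller than any power of $1/n$. Truncation at this level changes the moments of order at most four by an equally small amount. By Hoeffding's inequality, outside another such event, all sample mixed moments of order at most four are within $O(n^{-1/2}\log^9n)$ of their expectations.

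Put $S_{ij}=n^{-1/2}\sum_k(X_{ki}X_{kj}-\rho_{ij})$. Outside these events, $S_{ij}=O(\log^9n)$ and
$$\sqrt n\hat\sigma_{ij}=\sqrt n\rho_{ij}+S_{ij}+O(n^{-1/2}\log^{18}n),\qquad\hat\theta_{ij}=\kappa+(2\kappa-1)\rho_{ij}^2+O(n^{-1/2}\log^9n).$$
Since $\kappa$ is bounded by (C3), this gives (i).

For weak pairs it gives $T_e=(\sqrt n\rho_e+S_e)/\sqrt\kappa+O(n^{-1/4}\log^9n)$. By (C2),
$$\mathrm{cov}(S_{ij},S_{kl})/\kappa=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}+O(n^{-1/2}).$$
Apply the coupling to the truncated sums, with $b=O(n^{-1/2}\log^4n)$ and $\lambda=n^{-1/4}$. This gives a Gaussian approximation to $(S_e/\sqrt\kappa)$ with some covariance matrix $\Gamma$.

Form $\Gamma'$ by setting the diagonal of $\Gamma$ to one and its unlinked entries to zero. Then $a=\|\Gamma-\Gamma'\|=O(n^{-1/4})$, and $\Gamma''=(\Gamma'+aI)/(1+a)$ is a correlation matrix. Finally, $\|\Gamma^{1/2}-\Gamma''^{1/2}\|\le\|\Gamma-\Gamma''\|^{1/2}=O(n^{-1/8})$. We may therefore replace $\Gamma$ by $\Gamma''$ within the stated error. ∎

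### A.2 Few Strong Pairs and the Proof of Theorem 3

**Lemma 2.** *If the sequence is regular and $u_n\to u<\alpha$, then*
$$\limsup\mathrm E(\mathrm{FDP}-\alpha\pi_0)_+\le7\alpha(u/\alpha)^{1/3}.$$

*Proof.* By Lemma 1, uniformly in $t\in[p^{-3},1]$, a null $p$-value is at most $t$ with probability $t\{1+O(n^{-1/11})\}$. For two unlinked nulls, the joint probability is $t^2\{1+O(n^{-1/11})\}$. As $qG(2\sqrt{\log p})\to0$, the threshold $2\sqrt{\log p}$ produces a false rejection with probability $o(1)$. Also, by (3),
$$\mathrm E\{V(t)/t-\pi_0\}^2\le O(n^{-1/11})+2W_n/t. \tag{6}$$

By Lemma 1(i), it remains to consider $\tau\ge t_0:=\max(t_p,\alpha u_n)$. Note that $W_n/t_0\le4u/\alpha+o(1)$. Fix $\lambda\in(0,1)$, and let $\Delta$ be the maximum of $|V(t)/t-\pi_0|$ over the $O(\log p)$ points $\min\{1,t_0(1+\lambda)^j\}$, $j\ge1$. Summing (6), and using $V(1)=\pi_0$, gives $\mathrm E\Delta^2\le8u/(\alpha\lambda)+o(1)$.

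By (2) and monotonicity, $\mathrm{FDP}\le\alpha(1+\lambda)(\pi_0+\Delta)\le\alpha(\pi_0+\lambda+2\Delta)$. Take $\lambda=(u/\alpha)^{1/3}$ if $u>0$, and let $\lambda\downarrow0$ otherwise. ∎

*Proof of Theorem 3.* By Lemma 2 we may suppose $u_n\to u>0$, so that $\mathrm P(\tau\ge\alpha u/2)\to1$. Functions of two jointly normal variables have absolute correlation no larger than that of the variables (Gebelein's inequality). For fixed $t$, Lemma 1 therefore gives $\mathrm EV(t)=\pi_0t+o(1)$ and
$$\mathrm{var}\,V(t)\le C\Big(p^{-2}\sum_{i,k}|\rho_{ik}|\Big)^2+o(1)\to0.$$
By monotonicity, $\sup_{t\le1}|V(t)-\pi_0t|\to0$ in probability. Now apply (2). ∎

### A.3 Reduction of the Upper Bounds to a Gaussian Problem

Let $(Z_e)_{e\in I}$ be jointly Gaussian with unit variances, and let $m\ge|I|$. Put
$$I_0=\{e:\mathrm EZ_e=0\},\quad N_e=\{f:\mathrm{cov}(Z_e,Z_f)\ne0\},\quad w_e=\frac{|N_e|}m,\quad W=\frac1m\sum_{e\in I}w_e.$$
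Let $U_e=G(|Z_e|)/\alpha$ if this is at most one, and $U_e=\infty$ otherwise. With $\zeta(r)=G^{-1}(\alpha\min(r,1))$, we have $U_e\le r$ if and only if $|Z_e|\ge\zeta(r)$. Write $z=\zeta(1)$ and $\varepsilon=1/z$, so that $z\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.

For $D\subset I$ and $y>0$, define
$$H_D(r)=\frac1m\sum_{f\in D}1\{U_f\le r\},\qquad R_D(y)=\max\{r:y+H_D(r)\ge r\}.$$
We omit the subscript when $D=I$. Thus $R_D(y)$ is the mass rejected by BH when a mass $y$ of certain discoveries is added to $D$. It is nondecreasing in $y$ and $D$, and
$$R_D(y)=y+H_D(R_D(y)),\qquad R_{D\setminus N_f}(y)\le R_D(y)\le R_{D\setminus N_f}(y+w_f). \tag{7}$$
The function $R_{D\setminus N_f}$ is independent of $U_f$.

For $0<v\le1$ and $v'\ge v$, set
$$\Psi=\frac1{\alpha m}\sum_{e\in I_0}\mathrm E\,\frac{1\{U_e\le R(v')\}}{\max\{U_e,R(v)\}}.$$

**Proposition 1.** *There are absolute constants $\alpha_0,C>0$ with the following property. If $\alpha\le\alpha_0$, $v\ge\alpha^2/2$, $v'-v\le\varepsilon v$ and $W\le2.02v^2$, then $\Psi\le|I|/m+v+C\varepsilon$.*

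**Proposition 2.** *If $\alpha\le0.05$, $I_0=I$, $v'-v\le v/10$ and $W\le2.02v^2$, then $\Psi\le|I|/m+v+2(v'-v)/v$.*

*Proof of the upper bound in Theorem 1 and of Theorem 2.* For Theorem 1 we may assume $\alpha\le\alpha_0$, by enlarging $C$. In that case let $\mathcal S$ be the set of strong pairs. For Theorem 2, choose $A_n\to\infty$, with $A_n\le n^{1/4}$, so slowly that (5) holds with $A=A_n$. In that case let $\mathcal S=\{e:\sqrt n|\rho_e|>A_n\}$.

In both cases $\mathcal S$ contains the strong pairs. Suppose $|\mathcal S|/q\to u$. Lemma 2 handles $u\le\alpha^2$ in Theorem 1 and $u=0$ in Theorem 2, so exclude these cases.

Fix a small $\eta>0$. Draw $m$ pairs uniformly with replacement, independently of the data, and let $I$ index the draws outside $\mathcal S$. Given the draws, couple their statistics with $(Z_e)_{e\in I}$ by Lemma 1. In Theorem 2, with probability tending to one all the means are $O(1/A_n)$, so we may take all $Z_e$ centered.

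For fixed $m$, the $p$-values drawn from $\mathcal S$ tend to zero in probability. The others differ from $G(|Z_e|)$ by $o_P(1)$. With probability tending to one they also lie on the same side of $\alpha$ as $G(|Z_e|)$, because $|Z_e|$ has a bounded density.

Take $m$ large and then $n$ large. With probability at least $1-\eta$,
$$|I|/m\le1-u+\eta,\qquad W\le2u^2+\eta,$$
$$F(\alpha r)\le u+\eta+H(r+\eta),\qquad V(\alpha r)\le\eta+H_{I_0}(r+\eta)\qquad(0\le r\le1),$$
$$F(\alpha r+\alpha\eta)\ge u-\eta+H(r)\qquad(r\ge0).$$
The first line depends only on the draws. It follows from (3) and the $O(1/m)$ variance bound for bounded U-statistics. The other lines follow from the coupling and the Dvoretzky–Kiefer–Wolfowitz inequality, applied given the data.

Put $v=u-2\eta$, $v'=u+2\eta$ and $r^*=\tau/\alpha=F(\tau)$. The two bounds on $F$ give $r^*+\eta\le R(v')$ and $r^*\ge R(v)+\eta$. Hence (2) applies for large $n$, and
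$$\mathrm{FDP}\le\frac{H_{I_0}(r^*+\eta)}{r^*+\eta}+\frac{2\eta}{v^2}\le\frac1m\sum_{e\in I_0}\frac{1\{U_e\le R(v')\}}{\max\{U_e,R(v)\}}+\frac{2\eta}{v^2}.$$
For small $\eta$ the relevant proposition applies given the draws, and $|I|/m+v\le1$. Take expectations and let $\eta\downarrow0$. ∎

### A.4 Conditioning on the Residuals

Fix $e\in I_0$. Condition on the sign of $Z_e$ and on all residuals $Z_f-\mathrm{cov}(Z_e,Z_f)Z_e$. These are independent of $U_e$, which has density $\alpha$ on $(0,1]$.

For $f\in N_e$, put $c_f=|\mathrm{cov}(Z_e,Z_f)|$. Let $Y_f$ be the residual multiplied by the sign of $\mathrm{cov}(Z_e,Z_f)Z_e$. When $U_e=r$, we have
$$|Z_f|=|c_fx+Y_f|,\qquad x=\zeta(r).$$
Write $U_f(r)$, $H(\cdot;r)$ and $R(\cdot;r)$ for the resulting quantities. Those indexed by $D_e=I\setminus N_e$ do not depend on $r$.

Call $r_0\in[v,1]$ *admissible* if $r_0\le R(v';r_0)$. In particular, $v$ is admissible. Then
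$$\Psi\le\frac1m\sum_{e\in I_0}\mathrm EJ_e,\qquad J_e=\sup_{r_0\text{ admissible}}\int_0^{r_0}\frac{dr}{\max\{r,R(v;r)\}}.$$
By (7),
$$J_e\le1+\log\frac{R_{D_e}(v'+w_e)}{R_{D_e}(v)}. \tag{8}$$

### A.5 Proof of Proposition 1

Here $C$ denotes absolute constants, $o(1)$ refers to $\alpha\to0$, and $L_D=\log R_D$.

**Lemma 3.** *Under the hypotheses of Proposition 1, for all $D\subset I$, $y\ge v$ and $d>0$,*
$$\mathrm E\Big[L_D(y+d)-L_D(y)-\frac{4d}{3v}\Big]_+\le C\varepsilon.$$

*Proof.* Let $Q_f(r)=\mathrm P(U_f\le r)$ and $\mu=\mathrm EZ_f$. For $r<1$ and $x=\zeta(r)$, we have $Q_f'(r)=\alpha e^{-\mu^2/2}\cosh(\mu x)$. Hence $Q_f$ is concave on $[0,\infty)$, and $dQ_f/Q_f\le dr/r$. Also,
$$rQ_f'(r)=\{\phi(x-\mu)+\phi(x+\mu)\}/h(x)\le\varepsilon. \tag{9}$$

*Step 1.* Take any $y>0$. Put $A=R_D(y)$, $B=R_D(y+d)$, $\mathcal J=(A,B]$ and $\ell=\log(B/A)$. We have $H_D(B)-H_D(A)=B-A-d$, and $H_D(r)<r-y$ for $r>A$. Therefore
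$$y\ell-d\le H_D(B)-H_D(A)-\int_A^BH_D(r)\frac{dr}r\le\frac1m\sum_{f\in D}\big[1\{U_f\in\mathcal J\}-\nu_f(\mathcal J)\big], \tag{10}$$
where $\nu_f(dr)=1\{U_f\le r\}\,dQ_f(r)/Q_f(r)$. For a fixed interval, both terms in brackets have expectation equal to its $Q_f$-measure.

Applying (7) at both endpoints gives intervals $\mathcal J^-\subset\mathcal J\subset\mathcal J^+$ that are independent of $U_f$. Their logarithmic lengths $\ell^\pm$ satisfy $\mathrm E(\ell^+-\ell^-)\le\Delta_f(y)+\Delta_f(y+d)$, where
$$\Delta_f(y)=\mathrm E[L_{D\setminus N_f}(y+w_f)-L_{D\setminus N_f}(y)].$$

Let $\ell_0=5d/(4y)$ and $\omega(\ell)=(1-\ell_0/\ell)_+$, with $\omega(0)=0$. Since $\omega$ is nondecreasing, independence and (9) give
$$\begin{aligned}\mathrm E\big[(1\{U_f\in\mathcal J\}-\nu_f(\mathcal J))\,\omega(\ell)\big]&\le\mathrm E[Q_f(\mathcal J^+)\omega(\ell^+)-Q_f(\mathcal J^-)\omega(\ell^-)]\\&\le\varepsilon\,\mathrm E[(\ell^+-\ell^-)\omega(\ell^+)+\ell^-\{\omega(\ell^+)-\omega(\ell^-)\}]\\&=\varepsilon\,\mathrm E[(\ell^+-\ell_0)_+-(\ell^--\ell_0)_+]\le\varepsilon\,\mathrm E(\ell^+-\ell^-).\end{aligned}$$
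On the other hand, $(y\ell-d)\omega(\ell)\ge y(\ell-\ell_0)_+/5$. Multiplying (10) by $\omega(\ell)$ thus yields
$$\mathrm E\Big[\ell-\frac{5d}{4y}\Big]_+\le\frac{5\varepsilon}{ym}\sum_{f\in D}\{\Delta_f(y)+\Delta_f(y+d)\}. \tag{11}$$

*Step 2.* Let $S=100\varepsilon v$, which is at most $v/16$ for small $\alpha$. Define
$$K(y_0)=\sup_{D\subset I}\ \sup_{y\ge y_0}\mathrm E[L_D(y+S)-L_D(y)].$$
The identity $\int_0^S\{g(s+w)-g(s)\}ds=\int_0^w\{g(s+S)-g(s)\}ds$ shows that
$$\int_0^S\Delta_f(y+s)\,ds\le w_fK(y_0)\qquad(y\ge y_0).$$

Let $y_0\ge v/2$ and $y\ge y_0+S$. Apply (11) to $[y-S+s,\,y+d+s]$, which contains $[y,y+d]$, and average over $s\in[0,S]$. This gives
$$\mathrm E\Big[L_D(y+d)-L_D(y)-\frac{5(d+S)}{4y_0}\Big]_+\le\frac{10\varepsilon W}{y_0S}K(y_0)\le\frac12K(y_0). \tag{12}$$
Taking $d=S$, we get $K(y_0+S)\le500\varepsilon+K(y_0)/2$.

Since $y\le R_D(y)\le y+1$, we have $K(v/2)\le\log(5/v)=O(z^2)$. Iterating $\lfloor z/400\rfloor$ times from $v/2$ gives
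$$K(3v/4)\le1000\varepsilon+O(z^22^{-z/400})\le C\varepsilon.$$
The lemma now follows from (12) with $y_0=v-S$. ∎

If $v\le\varepsilon$, then (8) and Lemma 3 give $\Psi\le|I|/m+C\varepsilon+4W/(3v)$, which proves the proposition. Suppose from now on that $v>\varepsilon$. Then $\delta:=\zeta(v)-z\le(\log z)/z$.

Fix $e\in I_0$ and write $D=D_e$. Call $f\in N_e$ *fragile* if either
$$Y_f\le-z,\qquad\text{or}\qquad c_f<0.9\ \text{ and }\ |Y_f-(1-c_f)z|\le\delta.$$
Let $s_e$ be the number of fragile indices divided by $m$.

The sign of $Z_e$ is independent of the residuals. So the first event has probability at most $1/2$, and at most $\alpha/2$ if $f\in I_0$. The second has probability $O(\delta)$, since the residual variance is at least $0.19$. By symmetry of the neighborhoods, $\sum_{e\in I_0}|N_e\setminus I_0|\le m^2W/2$. Thus
$$\frac1m\sum_{e\in I_0}\mathrm Es_e\le\{1/4+o(1)\}W. \tag{13}$$

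Cut $[v,v'+w_e]$ into 40 intervals of equal length $d$. Let $\Xi_e$ be the sum of the corresponding positive parts in Lemma 3. Then $\mathrm E\Xi_e\le C\varepsilon$, and simultaneously for all $y\le y'$ in this range,
$$L_D(y')-L_D(y)\le\frac4{3v}(y'-y+2d)+\Xi_e. \tag{14}$$

Let $r_0$ be admissible, and put $B=R(v';r_0)$, $x_0=\zeta(r_0)$ and $z_0=\zeta(B)$. Let $\mathcal A=\{f\in N_e:U_f(r_0)\le B\}$, and let $\mathcal A'$ consist of its nonfragile members. By (7) and the maximality of $B$, we have $B=R_D(v'+|\mathcal A|/m)$. Put
$$A=R_D(v+|\mathcal A'|/m)\le B,\qquad\ell=\log(B/A),\qquad z_1=\zeta(A).$$
The numbers $x_0,z_0,z_1$ lie in $[z,z+\delta]$, and $0\le z_1-z_0\le\ell/z$.

We claim that
$$c_fx+Y_f\ge z_1\quad\text{for all }f\in\mathcal A'\text{ and }x\ge x_1:=x_0+(z_1-z_0)/0.9.$$
Indeed, $Y_f>-z$ forces $c_fx_0+Y_f\ge z_0$, which proves the claim when $c_f\ge0.9$. If $c_f<0.9$, the same inequality gives $Y_f\ge(1-c_f)z-\delta$. Nonfragility then gives $Y_f>(1-c_f)z+\delta$, so $c_fx+Y_f>z+\delta$.

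By the claim, $v+H(A;r)\ge A$, and hence $R(v;r)\ge A$, for all $r\le r_1:=G(x_1)/\alpha$. For small $\alpha$,
$$\log(r_0/r_1)\le(x_1-x_0)\,h(z+3\delta)\le9\ell/8.$$
Thus $r_2=r_0e^{-9\ell/8}$ is at most $\min(r_1,A)$. The integral defining $J_e$ is therefore at most $r_2/A+\log(r_0/r_2)\le1+9\ell/8$. Bounding $\ell$ by (14),
$$J_e\le1+\frac3{2v}\Big(s_e+\frac{w_e}{20}\Big)+C\varepsilon+\frac98\Xi_e.$$
By (13), $\Psi\le|I|/m+\{0.45+o(1)\}W/v+C\varepsilon$. As $0.45\times2.02<1$, the proposition follows. ∎

### A.6 Proof of Proposition 2

Put $\eta=v'-v$. Set $R_D(0)=0$, and let $M(d)=\sup_{D,\,y\ge0}\mathrm E[R_D(y+d)-R_D(y)]$, so that $d\le M(d)\le d+1$. Every $U_f$ now has density $\alpha$ on $(0,1]$. Hence (7) gives
$$M(d)\le d+\frac\alpha m\sum_{f\in I}M(d+w_f).$$
The number $K=\sup_{d>0}\{M(d)-d/(1-\alpha)\}\in[0,1]$ therefore satisfies $K\le\alpha W/(1-\alpha)+\alpha K$. It follows that
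$$M(d)-d\le\frac{\alpha d}{1-\alpha}+\frac{\alpha W}{(1-\alpha)^2}\le0.053d+0.056W. \tag{15}$$

Fix $e$ and write $D=D_e$. Put $\bar B=R_D(v'+w_e)$ and $\Xi=H_D(\bar B)-H_D(R_D(v))$. By (7) and (15), $\mathrm E\Xi\le0.053(\eta+w_e)+0.056W$. It suffices to prove
$$\mathrm EJ_e\le1+(\eta+\mathrm E\Xi+0.384w_e)/v, \tag{16}$$
because $(0.384+0.053+0.056)\times2.02<1$.

If $w_e>4.5v$, then (8) gives $J_e\le1+\log(1+w_e/v)+(\eta+\Xi)/v$. This implies (16), since $(\log5.5)/4.5<0.384$.

Suppose $w_e\le4.5v$. By (15) with $y=0$, the nonnegative variable $\bar B-v'-w_e$ has mean at most $0.41v$. Markov's inequality gives $\mathrm P(\bar B>10v)\le0.1$.

Let $r_0$ be admissible, $B=R(v';r_0)\le\bar B$, and $a(r)=\max\{r,R(v;r)\}$. We have $B=v'+H(B;r_0)$ and $a(r)\ge v+H(a(r);r)$. Therefore
$$B-a(r)\le\eta+\Xi+\frac1m\sum_{f\in N_e}\chi_f(r),\qquad\chi_f(r)=1\{U_f(r_0)\le B,\ U_f(r)>\max(r,v)\}.$$
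Now use $1/a=1/B+(B-a)/(Ba)$ and $\int_0^{r_0}dr/\max(r,v)\le1+\log(B/v)\le B/v$. We obtain
$$\int_0^{r_0}\frac{dr}{a(r)}\le1+\frac{\eta+\Xi}v+\frac1{mv}\sum_{f\in N_e}g_f,\qquad g_f=\frac vB\int_0^{r_0}\frac{\chi_f(r)\,dr}{\max(r,v)}.$$
Always $g_f\le1$. If $B>10v$, then $g_f\le(1+\log10)/10<0.34$. So this case contributes at most $0.034$ to $\mathrm E\sup_{r_0}g_f$. It remains to show that the case $B\le10v$ contributes at most $0.35$.

Write $c=c_f$, $s=(1-c^2)^{1/2}$ and $Y=Y_f\sim N(0,s^2)$. If $c=1$, then $\chi_f=0$, so let $c<1$. Put $z_-=\zeta(10v)$, $z_+=\zeta(v)$ and $\delta=z_+-z_-$. Then $z_-\ge G^{-1}(0.05)$ and $\int_{z_-}^{z_+}h\le\log10$. Consequently
$$\delta\le G^{-1}(0.005)-G^{-1}(0.05)<0.85,\qquad\delta z_+\le\log10+\delta^2/2<2.67.$$

With $z_0=\zeta(B)$ and $x_0=\zeta(r_0)$, we have $z_-\le z_0\le x_0\le z_+$. If $g_f>0$, one of two cases occurs.

*Case 1: $cx_0+Y\le-z_0$.* Then $Y\le-(1+c)z_-$. This has probability at most $0.025$, and at most $\bar\Phi(\sqrt3z_-)<0.001$ if $c\ge1/2$.

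*Case 2: $cx_0+Y\ge z_0$.* If $\chi_f(r)=1$, then $x=\zeta(r)\ge x_0$ satisfies $cx+Y<\min(x,z_+)$. It follows that the event
$$\mathcal B=\{z_-\le cz_++Y<z_+\}$$
occurs, and that $x-x_0\le d/c$, where $d=z_+-z_0$. In the variable $x$, the measure $dr/\max(r,v)$ has density at most $h(z_+)$. Also, $v/B\le G(z_+)/G(z_0)$. Hence
$$g_f\le\frac{d\,\phi(z_+)}{c\,\bar\Phi(z_0)}=\frac{d\,h(z_0)}{c}\,e^{-z_0d-d^2/2}\le\frac{e^{-1+0.0722}}c<\frac{0.4}c.$$
Here we used $h(z_0)\le z_0+0.38$, $\ d^2/2\ge0.38d-0.0722$, and $te^{-t}\le e^{-1}$. So Case 2 contributes at most $\min(1,0.4/c)\,\mathrm P(\mathcal B)$.

We bound this quantity in three ranges of $c$.

- If $c\le0.5$, then $z_--cz_+=(1-c)z_--c\delta\ge0.55$. So $\mathrm P(\mathcal B)\le\bar\Phi(0.55)<0.3$.
- If $0.5\le c\le0.9$, then $cs\ge0.392$ and $\mathrm P(\mathcal B)\le\delta\phi(0)/s\le0.34/s$. The contribution is less than $0.348$.
- If $c\ge0.9$, put $y=(1-c)z_+/s$. Then $\mathcal B=\{y-\delta/s\le Y/s<y\}$, and $y\delta/s=\delta z_+/(1+c)<1.41$. So $\mathrm P(\mathcal B)\le\min\{\Phi(y),\,2\Phi(0.705/y)-1\}$. Splitting at $y=0.65$ shows that this is below $0.75$. The contribution is less than $0.334$.

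In every range the two cases together contribute at most $0.35$. This proves (16). ∎

### A.7 Proof of the Lower Bounds in Theorem 1

*Block designs.* Partition $d$ equally weighted types into blocks. Assign a number $a_{st}=a_{ts}$ to each pair of types in different blocks. A *group* consists of all pairs joining two given blocks. Its mass is twice the product of their weights. Let $\pi$ be the sum of the squared block weights.

The associated limit experiment has mass $\pi$ of $p$-values equal to zero. A pair $\{s,t\}$ in group $g$ has mass $2/d^2$ and $p$-value $G(|a_{st}+Z_g|)$, where the $Z_g$ are independent standard normal variables. The pair is null if $a_{st}=0$. Let $F^*$ and $V^*$ be the analogues of $F$ and $V$, and let $\tau^*$ be the BH threshold at level $\gamma$. Define
$$\lambda(\gamma)=\mathrm E\{V^*(\tau^*)/\tau^*\}.$$

**Lemma 4.** *Fix a design, $\alpha\in(0,1)$ and $\beta\in(0,1]$, and put $\gamma=\alpha\beta^2/(1-\alpha+\alpha\beta^2)$. There is a regular sequence of nonsingular normal distributions with $\limsup p^{-2}\mathrm{tr}(\boldsymbol R^2)\le\beta^2$ and*
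$$\mathrm{FDR}\to\alpha\big[1+\beta^2\{\lambda(\gamma)-1\}\big].$$

*Proof.* Let $(\xi_1,\ldots,\xi_d)$ be centered normal with unit variances. Give it correlation $1-n^{-1/4}$ within blocks and $a_{st}/\sqrt n$ between blocks. This matrix is positive definite for large $n$.

For each type $s$, take $\lfloor\beta p/d\rfloor$ coordinates of the form $(1-1/n)^{1/2}\xi_s+n^{-1/2}\epsilon_i$, with independent standard normal $\epsilon_i$. Let the remaining coordinates be independent standard normal variables.

Pairs within a block are strong. By Lemma 1, the centered statistics of any two pairs in one group differ by $o_P(1)$, uniformly. Representatives of the different groups are asymptotically independent. A pair containing one of the remaining coordinates is null and is linked to at most $p$ pairs. So, as in (6), these pairs contribute $(1-\beta^2)t+o_P(1)$ to both $F(t)$ and $V(t)$. Therefore, as random measures,
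$$(F,V)\Rightarrow\big((1-\beta^2)t+\beta^2F^*,\ (1-\beta^2)t+\beta^2V^*\big).$$

The limiting BH inequality is $t\le\gamma F^*(t)$. The function $F^*$ takes values in a fixed finite set, and its positive jump locations have continuous laws. So almost surely $F^*$ is constant near $\tau^*\ge\gamma\pi$, and the crossing is strict. Hence $(\tau,V(\tau))$ converges in law, and (2) gives the result. ∎

**Lemma 5.** *There are $\gamma_0,c>0$ such that, for each $\gamma\le\gamma_0$, some design has $\lambda(\gamma)\ge1+c/\sqrt{\log(1/\gamma)}$.*

*Proof.* In this proof $\zeta(r)=G^{-1}(\gamma r)$, $z=\zeta(1)$ and $k=\lceil z\rceil$, and limits refer to $\gamma\to0$. Say that a hypothesis is *counted at* $y$ if its $p$-value is at most $\gamma y$. The decreasing function $\zeta$ is convex in $r$ and concave in $\log r$. Hence
$$rr'\ge y^2\ \Longrightarrow\ \zeta(r)+\zeta(r')\le2\zeta(y)\ \Longrightarrow\ r+r'\ge2y. \tag{17}$$

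*The design.* Take two special blocks of weight $1/k$ and $k^3$ ordinary blocks of weight $(1-2/k)/k^3$. The *special group*, joining the special blocks, has mass $u=2/k^2$, and $\pi\sim u$. There are $M=\binom{k^3}2$ *ordinary groups*, joining two ordinary blocks. Each has mass $w\sim2/k^6$, and $Mw\to1$.

Put $J=k^8$ and $s=u/(10J)$, so that $s=o(w)$ and $Ms=o(u)$. Define
$$u_0=\pi+(M-1)s+(w-s),\qquad r_j=u_0+0.9u+js\quad(0\le j\le J).$$
Then $u_0\sim u$, $r_0\sim1.9u$ and $r_J\sim2u$. Assign the means as follows.

- In the special group, mass $0.9u$ (the *bulk*) has mean $\zeta(r_J)$.
- Also in the special group, for $1\le j\le J$, mass $s$ (the $j$th *step*) has mean $\zeta(r_J)-2\zeta(r_j)$.
- In each ordinary group, mass $s$ (the *switch*) has mean $-\mu$, where $\mu=2\zeta(1.6u)\ge2z$.

All other means are zero, so the nulls have mass $1-O(k^{-2})$. All masses are rational, so a suitable $d$ realizes the design.

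*A bound for every group.* Fix a group $g$ containing nulls, and condition on the other $Z$'s and on the sign of $Z_g$. Let $R(r)$ be the mass rejected when $|Z_g|=\zeta(r)$ and the null $p$-values in $g$ are replaced by zero. The actual nulls in $g$ are rejected exactly when $r\le R(r)$, and the rejected mass is then $R(r)$. So $g$ contributes to $\lambda(\gamma)$ its null mass times the expectation of
$$J_g=\int_0^1\frac{1\{r\le R(r)\}}{R(r)}\,dr.$$

If $g$ has no switch, then $R$ is constant and $J_g=1$. The same holds if $Z_g<0$, because $G(\mu)\le G(2z)\le\gamma^2$ and the switch is then counted at every $y\ge\pi$.

Otherwise the switch has absolute statistic $\mu-\zeta(r)$ for $r\ge\gamma$, so $R$ is nondecreasing there. Put $r'=\inf\{r\ge\gamma:R(r)<r\}\in[\pi,1]$. On $[\gamma,r')$ we have $r\le R(r)\le r'$. This interval contributes at least $1-\gamma/\pi$ to $J_g$.

*A gain for ordinary groups.* Let $g$ be ordinary and $Z_g>0$. Let $Z_*$ be the variable of the special group. Consider the event
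$$\mathcal C=\{0<Z_*<\zeta(r_0)-\zeta(r_J)\}\cap\{|Z_{g'}|<z\text{ for all }g'\ne g,*\}.$$
The second part has probability $1-O(k^6\gamma)$. Hence $\mathrm P(\mathcal C)\sim\phi(0)\log(20/19)/z$.

On $\mathcal C$, no null outside $g$ is counted at any $y\le1$. All other switches are counted at every $y\ge\pi$, since $\mu-z\ge\zeta(\pi)$ by (17). The bulk has $p$-value $\gamma L$ for some $L\in(r_0,r_J)$, and almost surely $L$ differs from every $r_j$. Moreover,
$$\text{step }j\text{ is counted at }y\iff\zeta(y)+\zeta(L)\le2\zeta(r_j),$$
$$\text{the switch of }g\text{ is counted at }y\iff\zeta(y)+\zeta(r)\le2\zeta(1.6u)\qquad(r\ge\gamma).$$
In all cases $R(r)\le r_J+s<2.05u$.

First take $r=1.15u$. By (17), the switch is not counted at any $y<2.05u$. For $L\le y<2.05u$, the counted mass is $r_j$, where $j$ is the number of steps counted. By (17), $r_j\le(y+L)/2$, so $r_j<y$. For $\pi\le y<L$, the counted mass is at most $u_0+0.1u<1.15u$. Hence $R(1.15u)<1.15u$, and $r'\le1.15u$.

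Now take $r\in[1.4u,1.8u]$. Then $rL\ge(1.6u)^2$, so the switch is counted at $L$. So are the bulk and exactly those steps with $r_j\le L$. The counted mass at $L$ is thus the first $r_j$ exceeding $L$. It follows that $r<L\le R(r)<2.05u$.

The interval $[1.4u,1.8u]$ is disjoint from $[\gamma,r')$ and adds at least $1/6$ to $J_g$. Summing over the groups,
$$\lambda(\gamma)\ge1-O(k^{-2})-\frac\gamma\pi+\frac{1+o(1)}{12}\,\mathrm P(\mathcal C)\ge1+\frac cz$$
for small $\gamma$. ∎

*Completion of the proof of Theorem 1.* For $\alpha\le\gamma_0$, apply Lemmas 4 and 5 with $\beta=1$. For $\gamma_0<\alpha\le1/2$, take $\beta^2=\gamma_0$. Then $\gamma\in[\gamma_0^2,\gamma_0]$, and the relative excess is bounded below by a positive constant. This proves the lower bound in (4).

Finally, for any $\alpha\in(0,1)$ and $\delta>0$, choose $\beta$ so small that $\beta^2\le\delta$ and $\gamma\le\gamma_0$. The two lemmas then give the last assertion. ∎

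## REFERENCES

Achard, S., Borgnat, P., and Gannaz, I. (2020), "Asymptotic Control of FWER Under Gaussian Assumption: Application to Correlation Tests," arXiv:2007.00909.

Azriel, D., and Schwartzman, A. (2015), "The Empirical Distribution of a Large Number of Correlated Normal Variables," *Journal of the American Statistical Association*, 110, 1217–1228.

Benjamini, Y., and Hochberg, Y. (1995), "Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing," *Journal of the Royal Statistical Society*, Series B, 57, 289–300.

Benjamini, Y., and Yekutieli, D. (2001), "The Control of the False Discovery Rate in Multiple Testing Under Dependency," *Annals of Statistics*, 29, 1165–1188.

Cai, T. T., and Liu, W. (2016), "Large-Scale Multiple Testing of Correlations," *Journal of the American Statistical Association*, 111, 229–240.

Dobriban, E. (2026), "The Benjamini–Hochberg Procedure Can Fail to Control the FDR for Correlated Two-Sided Gaussian Tests," arXiv:2607.12208.

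Fithian, W., and Lei, L. (2022), "Conditional Calibration for False Discovery Rate Control Under Dependence," *Annals of Statistics*, 50, 3091–3118.

Lei, L. (2026), "How Much Can Gaussian Dependence Inflate the Benjamini–Hochberg Procedure's FDR?" arXiv:2607.14812.

Liu, W. (2013), "Gaussian Graphical Model Estimation With False Discovery Rate Control," *Annals of Statistics*, 41, 2948–2978.

Nguyen, D. T., and Fithian, W. (2025), "Controlling the False Discovery Rate Under a Non-Parametric Graphical Dependence Model," arXiv:2506.24126.

Storey, J. D., Taylor, J. E., and Siegmund, D. (2004), "Strong Control, Conservative Point Estimation and Simultaneous Conservative Consistency of False Discovery Rates: A Unified Approach," *Journal of the Royal Statistical Society*, Series B, 66, 187–205.

Su, W. J. (2018), "The FDR-Linking Theorem," arXiv:1812.08965.

Wei, Z. (2026), "Uniform FDR Consistency of the Benjamini–Hochberg Procedure Under Gaussian Dependence," arXiv:2611.40273.

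Zaitsev, A. Yu. (1987), "On the Gaussian Approximation of Convolutions Under Multidimensional Analogues of S. N. Bernstein's Inequality Conditions," *Probability Theory and Related Fields*, 74, 535–566.
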